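\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,a4wide,amsthm,amsfonts}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}

\title[Loss of minimizers for the thin film equation]{Optimal control for the thin film equation: Loss of minimizers without a positive lower bound for mobility exponents $\beta\geq 5/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

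\begin{abstract}
The tracking problem for the one-dimensional thin film equation with mobility $|y|^\beta$ and a distributed control is solvable under a state constraint $y\geq C_0>0$. We show that this constraint cannot be weakened to $y\geq0$ if $\beta\geq5/2$, and cannot be dropped if $\beta>2$. For every compatible positive initial height, time horizon and control weight there is a bounded stationary target, smooth except at one point at most, for which no minimizer exists. Admitting weak solutions with continuous states does not restore solvability for all targets. In contrast, for $1<\beta\leq2.32$ every target has a minimizer in a class of non-negative weak solutions. Consequences for the regularized penalty method are also derived.
\end{abstract}

\maketitle

\section{Introduction}

Fix $\Omega=(0,1)$, numbers $T,\lambda>0$ and $\beta>1$, and an initial height $y_0\in H^2(\Omega)$ with $\min y_0>0$ and $y_0'(0)=y_0'(1)=0$. Its mean value is called $m$. A control $u\in U:=L^2(H^1_0)$ acts on the height $y$ of a liquid film through
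\begin{equation}\label{eq:tf}
y_t=-(\lambda|y|^\beta y_{xxx})_x+u_x\qquad\text{in }\Omega_T:=(0,T)\times\Omega,
\end{equation}
where $y(0,\cdot)=y_0$, and $y_x=y_{xxx}=0$ on $\partial\Omega$. Put $X:=L^2(H^4)\cap H^1(L^2)$; the condition on $y_0'$ is necessary for solutions in this space. Let $\cS$ be the set of all solution pairs $(y,u)\in X\times U$, and
\[
\cS_c:=\{(y,u)\in\cS:\ y\geq c\}\quad(c\in\R),\qquad \cS_+:=\bigcup_{c>0}\cS_c .
\]
The subject of this article is the choice of the admissible class in the following problem.

\begin{prob}\label{prob}
Given $\alpha>0$, a target $\tilde y\in L^2(\Omega_T)$ and a class $\cK\subset L^2(\Omega_T)\times U$, minimize
\[
J(y,u):=\frac12\int_0^T\!\!\int_\Omega|y-\tilde y|^2\dd x\dd t+\frac\alpha2\int_0^T\!\!\int_\Omega|u_x|^2\dd x\dd t
\]
among all $(y,u)\in\cK$.
\end{prob}

Klein and Prohl \cite{KP} introduced this problem with $\cK=\cS_{C_0}$. For $\beta\geq4$ and small $C_0>0$ they proved solvability, derived optimality conditions, and analyzed an approximation which regularizes the mobility and penalizes the constraint. The bound $y\geq C_0$ keeps the equation uniformly parabolic, a use of state constraints which also appears in \cite{CK}. They mention the alternative of admitting every control which has a state, that is $\cK=\cS$, but leave it open. Their theory also excludes $C_0=0$, which is the natural choice for dewetting and is used in their computations with $\beta=3$ \cite[section 6.5]{KP}. We ask whether a positive lower bound is really needed.

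The uncontrolled equation suggests that it is not. Bernis and Friedman \cite{BF} constructed non-negative H\"older continuous weak solutions, and showed that positive films stay positive for $\beta\geq4$. Hilder and Jansen \cite{HJ} have recently lowered this exponent to $87/38$. One might therefore expect that optimal states converge to a weak solution as $C_0\to0$, at least when the target is uniformly positive. We show that this is false in the whole range of exponents treated in \cite{KP}.

To describe the failure, let $\bar y:=\frac1T\int_0^Ty(t,\cdot)\dd t$, and for $v\in L^1(\Omega)$ put
\[
\omega(v;\ell):=\esssup_{|x-x'|\leq\ell}|v(x)-v(x')|,\qquad
[v]_s:=\int_\Omega\int_\Omega\frac{|v(x)-v(x')|}{|x-x'|^{1+s}}\dd x\dd x' .
\]
The second quantity is the seminorm of $W^{s,1}$. We say that a sequence $\{y_j\}$ \emph{fragments} if
\begin{equation}\label{eq:frag}
\liminf_{j\to\infty}\omega(\bar y_j;\ell)\geq\frac m{50}\quad\forall\,\ell>0,
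\qquad\text{and}\qquad
\lim_{j\to\infty}[\bar y_j]_s=\infty\quad\forall\,0<s<1 .
\end{equation}
No subsequence is then equicontinuous or bounded in any $L^1(W^{s,1})$. In particular, the time integral of the surface energy $\frac12\int_\Omega|y_{j,x}|^2\dd x$ tends to infinity.

Our results, which hold for all $y_0,T,\lambda,\alpha$ as above, are the following.
\begin{itemize}
\item Suppose that $\beta\geq5/2$ and $\cK\supset\cS_+$, or that $\beta>2$ and $\cK\supset\cS$. There is a bounded, time-independent target, smooth except at one point at most, for which every minimizing sequence fragments (section~\ref{sec:non}, Theorem~\ref{thm:non}). Thus Problem~\ref{prob} has no solution if the states in $\cK$ are continuous. The target has the mass of $y_0$, and for small $\alpha$ it satisfies $m/2\leq\tilde y\leq3m/2$. For $\beta\geq5/2$ and the target which belongs to $\cS_+$, the optimal states of \cite{KP} fragment as $C_0\to0$.
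\item For $1<\beta\leq2.32$ there is a class $\cW\supset\cS_+$ of continuous non-negative weak solutions in which Problem~\ref{prob} is solvable for every target (section~\ref{sec:ex}, Theorem~\ref{thm:ex}). So $5/2$ cannot be replaced by $2.32$, and the Navier slip exponent $\beta=2$ behaves differently from the no-slip exponent $\beta=3$.
\item For $\beta\geq5/2$ and $C_0=0$, no coupling of the regularization and penalty parameters of \cite{KP} makes the optimal states converge uniformly for all bounded targets. For $2<\beta\leq2.32$ and $C_0=0$, removing the regularization first gives a wrong optimal value for some smooth target, however strong the penalty is (section~\ref{sec:pen}).
\end{itemize}
The target in the first result depends on $\cK$ and is not explicit, and we do not know whether it can be chosen continuous. We also leave open $2.32<\beta<5/2$ for non-negative states, and $1<\beta\leq2$ for unconstrained states.

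The counterexample has two ingredients. First, parabolic droplets are stationary weak solutions of the uncontrolled equation; see e.g.~\cite{BBD}. In section~\ref{sec:state} we round off their corners at a vanishing cost, and conclude that the film can be broken into arbitrarily many droplets with controls of bounded norm. This loss of compactness does not yet exclude minimizers, since a fixed target might never reward fine droplets. The second ingredient is a greedy construction of the target. It appends oscillations which are too fast for regular states to follow, and continues for as long as a perturbed value function hardly notices them. The droplets force the process to stall, and it can only stall at a target without a regular minimizer.

The perturbation gives decreasing weights to the members of a countable decomposition, so that locally only finitely many of them matter. We borrow this device from the theory of boundaries and polyhedral norms in Banach spaces; see \cite{Fo,FL}. Non-existence caused by oscillations is classical for controls in the coefficients \cite{Mu}. Here, however, the control enters linearly and has a coercive quadratic cost.

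The existence result uses a weighted energy $\int_\Omega y^\theta y_x^2\dd x$. Laugesen \cite{La} discovered that such functionals are dissipated by the uncontrolled equation for certain $\theta<0$. The underlying integrations by parts were systematized in \cite{JM}, and weak solutions were treated in \cite{CT}. We follow their method, with a positive $\theta$ which is large enough for the dissipation to absorb the control. Later work on the optimal control of films concerns other models or other controls \cite{TGPP,AKKZ}. We are not aware of an earlier result on the solvability of Problem~\ref{prob} without a positive lower bound.

We close with some notation. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$ on the domain of their arguments. Bochner spaces over $(0,T)$ are abbreviated as in $L^2(H^4)$, and $\Con$, $\Con^{0,s}$ and $\Con_c^\infty$ have their usual meaning. The constants $C$ and $c$ may change from line to line.

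\section{The state equation near rupture}\label{sec:state}

We construct solutions of \eqref{eq:tf} by prescribing the state and reading off the control. Let
\[
\cA(v):=(|v|^\beta v_{xxx})_x ,
\]
so that
\begin{equation}\label{eq:A}
|\cA(v)|\leq|v|^\beta|v_{xxxx}|+\beta|v|^{\beta-1}|v_x||v_{xxx}| .
\end{equation}

\subsection{Trajectories and their controls}

We need the following compactness criterion \cite[Corollary 4]{Si}. Let $B_0\subset B\subset B_1$ be Banach spaces, the first embedding being compact. A set which is bounded in $L^\infty(B_0)$, with time derivatives bounded in $L^2(B_1)$, is relatively compact in $\Con([0,T];B)$. In particular, $X\subset\Con([0,T];H^2)$ embeds compactly into $\Con([0,T];\Con^1(\overline\Omega))$. Hence $\cA:X\to L^2(\Omega_T)$ is continuous and weakly sequentially continuous.

A \emph{trajectory} is a function $y\in X$ which satisfies the initial and boundary conditions and has mean value $m$ at all times. Its control
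\begin{equation}\label{eq:control}
u(t,x):=\int_0^x\big(y_t+\lambda\cA(y)\big)(t,x')\dd x'
\end{equation}
vanishes at $x=1$, so $(y,u)\in\cS$. The trajectories form a convex set, on which $y\mapsto u$ is continuous from $X$ to $U$.

\begin{lemma}\label{lem:start}
Let $0<C_0<\min y_0$ and $0<\tau<T$.
\begin{enumerate}
\item There is a trajectory $y^\circ\geq C_0$ with $\|y^\circ(t)-m\|\leq\|y_0-m\|$ for all $t$, and $y^\circ(t)=m$ for $t\geq\tau$.
\item The set $\cS_+$ is dense in $\cS_0$ for the norm of $X\times U$.
\item Problem~\ref{prob} with $\cK=\cS_{C_0}$ has a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Solve $v_t+v_{xxxx}=0$ with the given initial and boundary conditions by a cosine series. Then $v\in X$ has mean $m$, and $\|v(t)-m\|$ is non-increasing. By continuity, $v\geq C_0$ up to some time $t_1\in(0,\tau]$. Take $y^\circ:=m+(1-t/t_1)^+(v-m)$.

(2) If $y\geq0$ is a trajectory, then $(1-h)y+hy^\circ$ is a positive one for $0<h<1$. Let $h\to0$.

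(3) This is the argument of \cite[Theorem 3.1]{KP}, with (1) providing a feasible pair. By \cite[Lemmas 2.3 and 2.5]{KP}, which hold for all $\beta>1$, states $y\geq C_0$ whose controls are bounded in $U$ are bounded in $L^\infty(H^2)\cap L^2(H^4)$. By \eqref{eq:tf} they are bounded in $X$. Since $\cS_{C_0}$ is weakly sequentially closed, the direct method applies.
\end{proof}

\subsection{Droplets}

Let $P(x):=6x(1-x)$, for which $\int_0^1P\dd x=1$ and $\int_0^1P^2\dd x=6/5$. We look for functions $B_k\in\Con_c^\infty(0,1)$ such that
\begin{equation}\label{eq:drop}
\int_0^1B_k\dd x=1,\qquad B_k\to P\ \text{uniformly},\qquad\|\cA(B_k)\|\to0 .
\end{equation}
It suffices to achieve the last two properties, since we may then divide by the integral. The first construction uses the logarithmic cut-off known from capacity estimates.

\begin{lemma}\label{lem:pos}
If $\beta\geq5/2$, then \eqref{eq:drop} holds for a sequence of non-negative functions.
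\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$. Put
\[
\chi_k(x):=\chi(k^{-1}\log x),\qquad Z_k(x):=P(x)\chi_k(x)\chi_k(1-x).
\]
Then $Z_k\in\Con_c^\infty(0,1)$ and $Z_k\to P$ uniformly. On $(0,\frac12]$, the function $\cA(Z_k)$ vanishes outside $[e^{-2k},e^{-k}]$. On this interval $|\chi_k^{(i)}(x)|\leq Ck^{-1}x^{-i}$ for $1\leq i\leq4$. Since $P'''=0$, we obtain
\[
|Z_k|\leq Cx,\qquad|Z_k'|\leq C,\qquad|Z_k'''|\leq\frac C{kx^2},\qquad|Z_k''''|\leq\frac C{kx^3},
\]
and \eqref{eq:A} gives
\begin{equation}\label{eq:res}
|\cA(Z_k)|\leq Ck^{-1}x^{\beta-3}\qquad\text{on }[e^{-2k},e^{-k}].
\end{equation}
By symmetry and $2\beta-6\geq-1$,
\[
\|\cA(Z_k)\|^2\leq\frac C{k^2}\int_{e^{-2k}}^{e^{-k}}\frac{\mathrm{d}x}x=\frac Ck.\qedhere
\]
\end{proof}

If small negative values are allowed, a corner can instead be continued by an oscillating tail.

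\begin{lemma}\label{lem:sign}
If $\beta>2$, then \eqref{eq:drop} holds for a sequence of real-valued functions.
\end{lemma}

\begin{proof}
{\em Step 1:} Define $S\in\Con^1(\R)$ by $S=P$ on $[0,1]$ and $S(x+1)=-S(x)$. For $0<h<1$ let
\[
S_h(x):=\begin{cases}hS(x/h),&x\leq0,\\ P(x),&0\leq x\leq1,\\ hS((1-x)/h),&x\geq1.\end{cases}
\]
This function is $\Con^1$ and piecewise quadratic, and it vanishes at each break point. Fix $0<d\leq1$ and $\zeta\in\Con_c^\infty(-d,1+d)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $[0,1]$. Put $Z:=\zeta S_h$.

We have $\cA(Z)=0$ in $(0,1)$. Outside $[0,1]$, between the break points, $S_h'''=0$ and hence
\[
|Z|\leq\tfrac32h,\qquad|Z'|\leq C(d),\qquad|Z'''|+|Z''''|\leq C(d)h^{-1}.
\]
By \eqref{eq:A}, $|\cA(Z)|\leq C(d)h^{\beta-2}$ away from the break points.

{\em Step 2:} Let $Z_\varrho$ be the convolution of $Z$ with a standard mollifier of radius $\varrho$. The function $Z$ has finitely many break points, it vanishes at each of them, and $Z''\in L^\infty$. Within distance $\varrho$ of a break point we therefore have
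\[
|Z_\varrho|\leq C\varrho,\qquad|Z_\varrho'|\leq C,\qquad|Z_\varrho'''|\leq C\varrho^{-1},\qquad|Z_\varrho''''|\leq C\varrho^{-2},
\]
with $C=C(d,h)$. Thus $|\cA(Z_\varrho)|\leq C\varrho^{\beta-2}$ there. Elsewhere, the derivatives of $Z_\varrho$ up to order four are bounded independently of $\varrho$, and they converge to those of $Z$ at every point which is not a break point. Dominated convergence yields
\[
\limsup_{\varrho\to0}\|\cA(Z_\varrho)\|\leq C(d)h^{\beta-2}.
\]

{\em Step 3:} Take $d=1/k$, then $h$ small, and then $\varrho$ small. We get functions in $\Con_c^\infty(-1/k,1+1/k)$ which converge uniformly to $P\mathbf 1_{[0,1]}$, and whose images under $\cA$ tend to zero in $L^2$. An affine change of variables, with slope tending to one, moves their supports into $(0,1)$.
\end{proof}

\subsection{Arrays of droplets}

Fix $\phi\in\Con_c^\infty(0,1)$ with
\begin{equation}\label{eq:phi}
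|\phi|\leq1,\qquad\int_0^1\phi\dd x=0,\qquad\int_0^1P\phi\dd x=\frac13 .
\end{equation}
To find it, start from the function which equals $1$ on $(\frac14,\frac34)$ and $-1$ on the rest of $(0,1)$. Its scalar product with $P$ is $3/8$. Compress it slightly towards $\frac12$, mollify, and multiply by a constant less than one.

For $f$ defined on $(0,1)$ and an interval $Q=(x',x'')$, let $f_Q(x):=f((x-x')/|Q|)$ in $Q$, and $f_Q:=0$ elsewhere. A \emph{comb} of amplitude $\Lambda>0$ and length $\xi\in[0,1)$ is a partition of $(0,\xi)$ into finitely many intervals $Q_i$, called cells, together with the function
\[
g=\Lambda\sum_i\phi_{Q_i}.
\]
The comb of length zero is $g=0$. One comb \emph{extends} another if it has the same amplitude and contains all of its cells. From now on $L:=24/25$.

For a time-independent target $\tilde y=m+g$ with $g\in L^2(\Omega)$ we have
\begin{equation}\label{eq:JI}
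J(y,u)=T\,I(y,u;g)+\frac T2\|g\|^2,\qquad
I(y,u;g):=\frac1{2T}\|y-m\|^2+\frac\alpha{2T}\|u_x\|^2-(\bar y-m,g).
\end{equation}
The point of the next lemma is that $M$ does not depend on the partition.

\begin{lemma}\label{lem:array}
Let $\beta>2$. There is $M=M(y_0,T,\lambda,\beta)>0$ with the following property. For all $\alpha,\eta>0$ and every comb $g$ of length $L$ and amplitude $\Lambda\geq m/2$, some $(y,u)\in\cS_{-\eta}$ satisfies
\[
I(y,u;g)\leq\alpha M-\frac{m\Lambda}{16}.
\]
If $\beta\geq5/2$, the pair can be taken in $\cS_+$.
\end{lemma}

\begin{proof}
{\em Step 1:} We collect the fluid in a reservoir and then move it into the droplets. Fix $0\leq R\in\Con_c^\infty(L,1)$ with integral $m$, and put
\[
C_1:=\max\{\|y_0-m\|,\|R-m\|,m\},\qquad C_2:=(C_1/m)^2+C_1/m .
\]
Choose $\tau\in(0,T/3)$ so small that
\begin{equation}\label{eq:tau}
\frac{3\tau}TC_2-\Big(1-\frac{3\tau}T\Big)\frac1{13}\leq-\frac1{15},
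\end{equation}
and take $y^\circ$ from Lemma~\ref{lem:start} with $C_0=\frac12\min y_0$. These choices do not involve $g$, $\alpha$ or $\eta$.

Let $B_k$ come from Lemma~\ref{lem:pos} if $\beta\geq5/2$, and from Lemma~\ref{lem:sign} otherwise. Using the cells of $g$, put $Y_k:=\frac mL\sum_i(B_k)_{Q_i}$. This function has integral $m$. For the given comb, \eqref{eq:drop} and \eqref{eq:phi} imply
\begin{equation}\label{eq:Yk}
\|\cA(Y_k)\|\to0,\qquad\|Y_k-m\|^2\to\frac{6m^2}{5L}-m^2=\frac{m^2}4,\qquad(Y_k-m,g)\to\frac{m\Lambda}3 .
\end{equation}
Note that $m^2/8-m\Lambda/3\leq-m\Lambda/12$. We may therefore fix $k$ such that
\begin{equation}\label{eq:k}
Y_k\geq-\eta,\quad\|\cA(Y_k)\|\leq1,\quad\|Y_k-m\|\leq m,\quad
\tfrac12\|Y_k-m\|^2-(Y_k-m,g)\leq-\frac{m\Lambda}{13}.
\end{equation}
Let $y=y^\circ$ on $[0,\tau]$. Let $y$ pass affinely in time from $m$ to $R$ on $[\tau,2\tau]$, and from $R$ to $Y_k$ on $[2\tau,3\tau]$. Finally, let $y=Y_k$ on $[3\tau,T]$. This is a trajectory with $y\geq-\eta$ and $\|y(t)-m\|\leq C_1$. Define $u$ by \eqref{eq:control}.

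{\em Step 2:} We bound the control. On $(0,2\tau)$ it is a fixed function. On $(2\tau,3\tau)$ we have $y=(1-s)R+sY_k$ with $s=s(t)\in[0,1]$. Since $R$ and $Y_k$ have disjoint supports,
\[
\cA(y)=(1-s)^{\beta+1}\cA(R)+s^{\beta+1}\cA(Y_k).
\]
Hence $\|u_x(t)\|\leq2C_1/\tau+\lambda\|\cA(R)\|+\lambda$ there. On $(3\tau,T)$ we have $\|u_x(t)\|\leq\lambda$. Thus $\|u_x\|^2\leq2TM$ for some $M=M(y_0,T,\lambda,\beta)$.

{\em Step 3:} The other terms of $I$ are the time average of $\frac12\|y(t)-m\|^2-(y(t)-m,g)$. For $t\leq3\tau$ this is at most $\frac12C_1^2+C_1\Lambda\leq C_2m\Lambda$. Together with \eqref{eq:k} and \eqref{eq:tau} we get
\[
I(y,u;g)\leq\alpha M-m\Lambda/15 .
\]
If $\beta\geq5/2$, then $y\geq0$, and Lemma~\ref{lem:start}(2) gives a pair in $\cS_+$ with the asserted bound.
\end{proof}

For later use we set
\begin{equation}\label{eq:Lambda}
\alpha_0:=\frac{m^2}{64M},\qquad\Lambda_\alpha:=\frac m2\max\Big\{1,\frac\alpha{\alpha_0}\Big\},
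\qquad\text{so that}\qquad\alpha M-\frac{m\Lambda_\alpha}{16}\leq-\frac{m\Lambda_\alpha}{32}.
\end{equation}

\section{Analysis of the optimization problem without a positive lower bound}\label{sec:non}

We now pass from the family of all combs to a single target. The argument does not use the state equation. We give it for a sequence of problems, so that it also applies in section~\ref{sec:pen}.

For $k\in\mathbb N$ let $\cK_k\subset L^2(\Omega_T)\times U$ be non-empty, and let $\Pi_k:\cK_k\to[0,\infty)$. Put
\[
I_k(y,u;g):=I(y,u;g)+\Pi_k(y,u),\qquad V(g):=\liminf_{k\to\infty}\ \inf_{(y,u)\in\cK_k}I_k(y,u;g).
\]

\begin{lemma}\label{lem:greedy}
Let $\Lambda>0$, and assume that
\begin{equation}\label{eq:hyp}
V(g)\leq-\frac{m\Lambda}{32}\qquad\text{for every comb $g$ of amplitude $\Lambda$ and length $L$.}
\end{equation}
Then there are $\xi_*\in[0,L]$ and $g_*\in\Con^\infty(\overline\Omega\setminus\{\xi_*\})$, with $|g_*|\leq\Lambda$ and $\int_\Omega g_*\dd x=0$, such that the following holds. Whenever
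\begin{equation}\label{eq:minseq}
k_j\to\infty,\qquad(y_j,u_j)\in\cK_{k_j},\qquad I_{k_j}(y_j,u_j;g_*)\to V(g_*),
\end{equation}
the sequence $\{y_j\}$ fragments.
\end{lemma}

\begin{proof}
All combs in this proof have amplitude $\Lambda$. Let $\delta:=m/50$.

{\em Step 1:} We grade profiles by their regularity. For $v\in L^2(\Omega)$ let $N(v)$ be the least integer $K\geq2$ such that
\begin{equation}\label{eq:N}
\omega(v;1/K)\leq\delta\qquad\text{or}\qquad[v]_{1/K}\leq K,
\end{equation}
and let $N(v):=\infty$ if there is none. Both $\omega(v;\ell)$ and $[v]_s$ are non-decreasing in their parameters. Hence \eqref{eq:N} holds for all $K\geq N(v)$, and $N(\bar y_j)\to\infty$ implies \eqref{eq:frag}.

By \eqref{eq:phi}, for every interval $Q\subset\Omega$,
\[
|(v,\phi_Q)|\leq\frac1{|Q|}\int_Q\int_Q|v(x)-v(x')|\dd x\dd x' .
\]
Divide an interval $(\xi,\xi')\subset\Omega$ into $n$ cells $Q_i$ of equal length $\ell$. Then $\sum_i|(v,\phi_{Q_i})|$ is at most $(\xi'-\xi)\,\omega(v;\ell)$, and also at most $\ell^s[v]_s$. Given $K$, choose $n$ so large that $\ell\leq1/K$ and $K\ell^{1/K}\leq\delta(\xi'-\xi)$. Then
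\begin{equation}\label{eq:blind}
\sum_{i=1}^n|(v,\phi_{Q_i})|\leq\delta(\xi'-\xi)\qquad\text{for all $v$ with }N(v)\leq K.
\end{equation}

{\em Step 2:} We give a small reward to regular states. With $1/\infty:=0$, define
\begin{equation}\label{eq:Vhat}
\widehat V(g):=\liminf_{k\to\infty}\ \inf_{(y,u)\in\cK_k}\Big(I_k(y,u;g)-\frac{\delta\Lambda}{N(\bar y)}\Big).
\end{equation}
Then $V-\delta\Lambda/2\leq\widehat V\leq V$. Both functions are concave on $L^2(\Omega)$, being lower limits of infima of affine functions. From $J\geq0$ and \eqref{eq:JI} we get $V(g)\geq-\frac12\|g\|^2$.

By \eqref{eq:hyp}, $V$ is finite at some point $g'$. The inequality $V(g)+V(2g'-g)\leq2V(g')$ shows that it is finite everywhere. A finite concave function which is locally bounded below is continuous. So $V$ and $\widehat V$ are continuous on $L^2(\Omega)$.

{\em Step 3:} We construct the target. Call a comb $g$ of length $\xi\leq L$ \emph{hidden} if
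\[
\widehat V(g)\geq-\delta\Lambda\big(\tfrac12+\xi\big).
\]
The comb of length zero is hidden, because $V(0)\geq0$. No comb of length $L$ is hidden, because of \eqref{eq:hyp} and $\frac32\delta<m/32$.

Start with $g_0=0$ and $\xi_0=0$. Given a hidden comb $g_i$ of length $\xi_i$, let $\xi_i+d_i$ be the supremum of the lengths of its hidden extensions, $g_i$ itself included. Choose a hidden extension $g_{i+1}$ of length $\xi_{i+1}\geq\xi_i+d_i/2$.

The lengths $\xi_i<L$ converge to some $\xi_*\leq L$, and hence $d_i\to0$. The functions $g_i$ converge in $L^2(\Omega)$ to a function $g_*$ which equals $g_i$ on $[0,\xi_i]$ for every $i$, and vanishes on $[\xi_*,1]$. It has the stated bound, mean value and smoothness.

{\em Step 4:} Let \eqref{eq:minseq} hold, and suppose that $N(\bar y_j)\leq K$ along a subsequence. Then
\[
\widehat V(g_*)\leq V(g_*)-\delta\Lambda/K .
\]
By Step 2 there is $\rho>0$ such that
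\begin{equation}\label{eq:ball}
\widehat V(g)<V(g)-\frac{\delta\Lambda}{2K}\qquad\text{whenever }\|g-g_*\|\leq\rho .
\end{equation}
Define $\widehat V_{\leq}$ and $\widehat V_{>}$ by restricting the infimum in \eqref{eq:Vhat} to $N(\bar y)\leq2K$ and to $N(\bar y)>2K$, respectively. Then
\[
\widehat V=\min\{\widehat V_\leq,\widehat V_>\},\qquad\widehat V_>\geq V-\frac{\delta\Lambda}{2K}.
\]
Consequently $\widehat V=\widehat V_\leq$ on the ball in \eqref{eq:ball}.

{\em Step 5:} We show that the construction could have taken a longer step. Put $d:=\rho^2/(4\Lambda^2)$, and fix $i$ with $\|g_i-g_*\|\leq\rho/2$ and $d_i<d$. Let $\xi':=\min\{\xi_i+d,L\}>\xi_i$. Extend $g_i$ to a comb $g$ of length $\xi'$ by so many equal cells that \eqref{eq:blind} holds on $(\xi_i,\xi')$ with $2K$ in place of $K$.

Since $\|g-g_i\|\leq\Lambda\sqrt d=\rho/2$, the function $g$ lies in the ball in \eqref{eq:ball}. Moreover, $I_k(y,u;g)=I_k(y,u;g_i)-(\bar y,g-g_i)$. Step 4 and \eqref{eq:blind} therefore give
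\[
\widehat V(g)=\widehat V_\leq(g)\geq\widehat V_\leq(g_i)-\delta\Lambda(\xi'-\xi_i)
\geq\widehat V(g_i)-\delta\Lambda(\xi'-\xi_i)\geq-\delta\Lambda\big(\tfrac12+\xi'\big).
\]
Thus $g$ is hidden. This rules out $\xi'=L$, so $\xi'=\xi_i+d$ and $d_i\geq d$, a contradiction. We conclude that $N(\bar y_j)\to\infty$.
\end{proof}

We arrive at the main result.

\begin{thm}\label{thm:non}
Let $\alpha>0$ and $\cK\subset L^2(\Omega_T)\times U$. Assume one of the following:
\begin{itemize}
\item[(a)] $\beta\geq5/2$ and $\cK\supset\cS_+$;
\item[(b)] $\beta>2$ and $\cK\supset\cS_{-\eta}$ for some $\eta>0$.
\end{itemize}
Then there is a time-independent target $\tilde y$, smooth on $\overline\Omega$ except at one point at most, with
\[
\int_\Omega\tilde y\dd x=m,\qquad|\tilde y-m|\leq\frac m2\max\Big\{1,\frac\alpha{\alpha_0}\Big\},
\]
such that the states of every minimizing sequence for Problem~\ref{prob} fragment. In particular:
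\begin{enumerate}
\item No minimizer has its state in $L^1(\Con(\overline\Omega))$, or in $L^1(W^{s,1})$ for any $s>0$.
\item Problem~\ref{prob} has no solution if $\beta\geq5/2$ and $\cK$ is $\cS_+$ or $\cS_0$, or if $\beta>2$ and $\cK=\cS$.
\item Let $\beta\geq5/2$, and take the target which belongs to $\cK=\cS_+$. Along every sequence $C_0\downarrow0$, the optimal states in $\cS_{C_0}$ fragment.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\cK_k=\cK$, $\Pi_k=0$ and $\Lambda=\Lambda_\alpha$. Lemma~\ref{lem:array} and \eqref{eq:Lambda} give \eqref{eq:hyp}. Let $\tilde y:=m+g_*$ with $g_*$ from Lemma~\ref{lem:greedy}. By \eqref{eq:JI}, every minimizing sequence satisfies \eqref{eq:minseq} with $k_j=j$, so its states fragment.

A minimizer is a constant minimizing sequence. By \eqref{eq:frag}, its time average lies neither in $\Con(\overline\Omega)$ nor in any $W^{s,1}$. This proves (1), and (2) follows since functions in $X$ are continuous. The optimal pairs in (3) exist for $C_0<\min y_0$ by Lemma~\ref{lem:start}. They form a minimizing sequence in $\cS_+$, because the sets $\cS_{C_0}$ increase to $\cS_+$.
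\end{proof}

\section{Optimization for smaller mobility exponents}\label{sec:ex}

By Theorem~\ref{thm:non}, for $\beta\geq5/2$ no enlargement of $\cS_+$ by continuous states makes Problem~\ref{prob} solvable for all targets. We now construct such an enlargement for $1<\beta\leq2.32$.

\subsection{A weighted energy estimate}

For $\frac{\beta-1}2<\theta<1$ put $\nu:=2\theta+1-\beta\in(0,2)$. For a non-negative profile $y$ we define
\begin{gather*}
E_\theta[y]:=\frac2{(2+\theta)^2}\int_\Omega\big|(y^{1+\theta/2})_x\big|^2\dd x,\qquad
w:=y^\theta y_{xx}+\frac\theta2y^{\theta-1}y_x^2,\\
\cD[y]:=\int_{\{y>0\}}\big(y^{\beta+\theta}y_{xxx}^2+y^{-\nu}|w|^3\big)\dd x,
\end{gather*}
with $w:=0$ where $y=0$. For positive $y$ we have $E_\theta[y]=\frac12\int_\Omega y^\theta y_x^2\dd x$.

\begin{lemma}\label{lem:energy}
Let $1<\beta\leq2.32$. There are $\theta=\theta(\beta)\in(\frac{\beta-1}2,1)$ and $c_*=c_*(\beta,\lambda)>0$ such that every $(y,u)\in\cS_+$ satisfies
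\begin{equation}\label{eq:energy}
E_\theta[y(t)]+c_*\int_0^t\cD[y]\dd t'\leq E_\theta[y_0]-\int_0^t(w,u_x)\dd t'\qquad\forall\,0\leq t\leq T.
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1:} We abbreviate
\[
p:=y_x,\quad q:=yy_{xx},\quad r:=y^2y_{xxx},\quad\sigma:=\beta+\theta-3,\quad\mu:=\tfrac12\theta(1-\theta),
\]
and write $\langle f\rangle:=\int_\Omega y^{\sigma-1}f\dd x$. Then
\[
w=y^{\theta-1}\big(q+\tfrac\theta2p^2\big),\qquad w_x=y^{\theta-2}(r+2\theta pq-\mu p^3).
\]
The function $y^{1+\theta/2}$ lies in $L^2(H^2)\cap H^1(L^2)$ and satisfies the Neumann condition. So $E_\theta[y]$ is absolutely continuous in time, with derivative $-(w,y_t)$. Inserting \eqref{eq:tf} and integrating by parts gives
\begin{equation}\label{eq:dE}
\frac{\mathrm d}{\mathrm dt}E_\theta[y]+\lambda D=-(w,u_x),\qquad D:=\langle r^2+2\theta pqr-\mu p^3r\rangle .
\end{equation}

{\em Step 2:} The functions $y^\sigma p^5$, $y^\sigma p^3q$ and $y^\sigma p|q|q$ vanish on $\partial\Omega$. Integrating their derivatives, we find
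\begin{align}
\langle\sigma p^6+5p^4q\rangle&=0,\label{eq:i1}\\
\langle(\sigma+1)p^4q+3p^2q^2+p^3r\rangle&=0,\label{eq:i2}\\
\langle|q|^3+(\sigma+2)p^2|q|q+2p|q|r\rangle&=0.\label{eq:i3}
\end{align}
Let $\kappa:=1/60$. Completing the square and using \eqref{eq:i2} yields
\[
D=\langle(r+\theta pq+\kappa p^3)^2\rangle+c_1\langle p^2q^2\rangle+c_2\langle p^4q\rangle-\kappa^2\langle p^6\rangle,
\]
where
\[
c_1:=\tfrac12\theta(3-5\theta)+6\kappa,\qquad c_2:=(\sigma+1)(\mu+2\kappa)-2\theta\kappa .
\]
By \eqref{eq:i1} this becomes
\begin{equation}\label{eq:sos}
D=\langle(r+\theta pq+\kappa p^3)^2\rangle+c_1\big\langle(pq+\tfrac\sigma5p^3)^2\big\rangle+c_3\langle p^6\rangle,\qquad
c_3:=\frac{\sigma^2c_1}{25}-\frac{\sigma c_2}5-\kappa^2 .
\end{equation}

{\em Step 3:} We first evaluate the coefficients at $\theta=\frac{\beta-1}2\in(0,0.66]$. There $\sigma=3\theta-2$ and $5c_2-\sigma c_1=\frac12(1+\theta)(\theta+4\kappa)$, so that
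\[
50c_3=(2-3\theta)(1+\theta)\Big(\theta+\frac1{15}\Big)-\frac1{72}.
\]
The product of the three linear factors is positive and log-concave on $[0,0.66]$. It equals $2/15$ at the left end point and exceeds $0.024>1/72$ at the right one. Hence $c_3>0$. The coefficient $c_1$ is concave in $\theta$, with values $0.1$ and $0.001$ at the end points. Hence $c_1>0$.

For fixed $\beta$, both coefficients are continuous in $\theta$. We may thus fix $\theta<1$ slightly larger than $\frac{\beta-1}2$ such that they remain positive. Then \eqref{eq:sos} gives $\langle r^2+p^2q^2+p^6\rangle\leq CD$, and \eqref{eq:i3} gives $\langle|q|^3\rangle\leq CD$. Therefore
\[
\cD[y]=\big\langle r^2+|q+\tfrac\theta2p^2|^3\big\rangle\leq CD .
\]
Integration of \eqref{eq:dE} in time finishes the proof.
\end{proof}

\subsection{Existence}

Keep $\theta$ and $c_*$ as in Lemma~\ref{lem:energy}. We use weak solutions in the sense of \cite{BF}, with the weighted energy in place of the surface energy. Let $\cW$ consist of all $(y,u)\in\Con(\overline{\Omega_T})\times U$ with the following properties.
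\begin{itemize}
\item $y\geq0$, $y(0,\cdot)=y_0$, and $y(t)^{1+\theta/2}\in H^1(\Omega)$ for all $t$.
\item $y_x$, $y_{xx}$ and $y_{xxx}$ are square integrable on compact subsets of $\{y>0\}\subset\overline{\Omega_T}$, and $y_x=0$ almost everywhere on the part of $(0,T)\times\partial\Omega$ where $y>0$.
\item $\int_0^T\cD[y]\dd t<\infty$, and \eqref{eq:energy} holds.
\item For all $\varphi\in\Con_c^\infty((0,T)\times\overline\Omega)$,
\begin{equation}\label{eq:weak}
(y,\varphi_t)+\lambda\iint_{\{y>0\}}y^\beta y_{xxx}\varphi_x\dd x\dd t+(u_x,\varphi)=0 .
\end{equation}
\end{itemize}
Lemma~\ref{lem:energy} shows that $\cS_+\subset\cW$.

\begin{lemma}\label{lem:compact}
Let $1<\beta\leq2.32$, and let $(y_k,u_k)\in\cW$ with $\{u_k\}$ bounded in $U$. Along a subsequence, $y_k\to y$ uniformly and $u_k\rightharpoonup u$ in $U$, where $(y,u)\in\cW$.
\end{lemma}

\begin{proof}
{\em Step 1:} Let $w_k$ belong to $y_k$, and let $H_k:=\max y_k$. By Young's inequality,
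\[
|w_ku_{k,x}|\leq\frac{c_*}2y_k^{-\nu}|w_k|^3+CH_k^{\nu/2}|u_{k,x}|^{3/2}\qquad\text{on }\{y_k>0\}.
\]
Thus \eqref{eq:energy} implies
\begin{equation}\label{eq:apriori}
\sup_tE_\theta[y_k(t)]+\int_0^T\cD[y_k]\dd t\leq C\big(1+H_k^{\nu/2}\big).
\end{equation}
Test functions $\varphi=\varphi(t)$ in \eqref{eq:weak} show that $y_k(t)$ has mean $m$, so it takes the value $m$ somewhere. Hence $H_k^{2+\theta}\leq C(1+\sup_tE_\theta[y_k(t)])$. Since $\nu/2<2+\theta$, both $H_k$ and the left-hand side of \eqref{eq:apriori} are bounded.

{\em Step 2:} It follows that $y_k^{1+\theta/2}$ is bounded in $L^\infty(\Con^{0,1/2})$, and $y_k$ in $L^\infty(\Con^{0,1/(2+\theta)})$. The functions
\[
G_k:=\mathbf 1_{\{y_k>0\}}\,y_k^{(\beta+\theta)/2}y_{k,xxx}
\]
are bounded in $L^2(\Omega_T)$, and so are the fluxes $y_k^{(\beta-\theta)/2}G_k$. By \eqref{eq:weak}, $y_{k,t}$ is bounded in $L^2((H^1)^*)$. The compactness criterion of section~\ref{sec:state} gives a subsequence with $y_k\to y$ uniformly, $u_k\rightharpoonup u$, and $G_k\rightharpoonup G$.

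{\em Step 3:} On a compact rectangle contained in $\{y>0\}$, the $y_k$ are eventually bounded away from zero. They are therefore bounded in $L^2(H^3)$ on this rectangle. They converge weakly in this space, and strongly in $L^2(H^2)$ by interpolation. This gives the local regularity and the boundary condition for $y$, and identifies $G=y^{(\beta+\theta)/2}y_{xxx}$ on $\{y>0\}$. The fluxes converge weakly to $y^{(\beta-\theta)/2}G$, which vanishes on $\{y=0\}$. So \eqref{eq:weak} holds in the limit.

{\em Step 4:} For a further subsequence, $w_k\to w$ almost everywhere in $\{y>0\}$. As $w_k$ is bounded in $L^3$, the convergence also holds in $L^2(\{y>0\})$. On the complement,
\[
\iint_{\{y=0\}}|w_k|^3\dd x\dd t\leq\|y_k-y\|_{L^\infty}^\nu\int_0^T\cD[y_k]\dd t\to0 .
\]
Hence $w_k\to w$ in $L^2(\Omega_T)$, and the right-hand side of \eqref{eq:energy} converges for every $t$. On the left-hand side we use the weak convergence of $y_k(t)^{1+\theta/2}$ in $H^1$, that of $G_k$ in $L^2$, and Fatou's lemma. Thus $(y,u)\in\cW$.
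\end{proof}

\begin{thm}\label{thm:ex}
Let $1<\beta\leq2.32$, $\alpha>0$ and $\tilde y\in L^2(\Omega_T)$. Then Problem~\ref{prob} with $\cK=\cW$ has a solution. Moreover, for every sequence $C_0\downarrow0$, optimal pairs in $\cS_{C_0}$ have a subsequence whose states converge uniformly and whose controls converge weakly. The limit $(y,u)$ lies in $\cW$ and satisfies $J(y,u)\leq\inf_{\cS_+}J$.
\end{thm}

\begin{proof}
The set $\cW$ is non-empty by Lemma~\ref{lem:start}. Minimizing sequences in $\cW$ or in $\cS_+$ have bounded controls. Apply Lemma~\ref{lem:compact} and the weak lower semicontinuity of $J$.
\end{proof}

We do not claim that the infima over $\cS_+$ and $\cW$ agree. Note also that the uniform H\"older bound in Lemma~\ref{lem:compact} only requires a bound on $u_x$ in $L^{3/2}(\Omega_T)$. In this form the range of exponents is almost optimal. Indeed, for $\beta\geq7/3$, \eqref{eq:res} gives $\int_0^1|\cA(Z_k)|^{3/2}\dd x\leq Ck^{-1/2}$. The construction in Lemma~\ref{lem:array} then produces positive states with arbitrarily fine droplets, while $u_x$ stays bounded in $L^{3/2}(\Omega_T)$.

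\section{Regularization and penalty approximation}\label{sec:pen}

The computations in \cite{KP} are based on the following problem. For $\beta\geq4$ and fixed small $C_0>0$, the limit $\gamma\to0$ followed by $\ve\to0$ is analyzed in \cite[Theorems 5.3 and 4.4]{KP}.

\begin{prob}\label{prob:pen}
Given $\ve,\gamma>0$ and $C_0\geq0$, minimize
\[
J_\gamma(y,u):=J(y,u)+\frac1{2\gamma}\|(C_0-y)^+\|^2
\]
over the set $\cS^\ve$ of all $(y,u)\in X\times U$ which solve
\[
y_t=-\big([\lambda|y|^\beta+\ve]y_{xxx}\big)_x+u_x
\]
with the initial and boundary conditions of \eqref{eq:tf}.
\end{prob}

Every pair in $\cS$ can be approximated without changing its state:
\begin{equation}\label{eq:rec}
(y,u)\in\cS\quad\Longrightarrow\quad(y,u+\ve y_{xxx})\in\cS^\ve,\qquad u+\ve y_{xxx}\to u\ \text{ in $U$ as }\ve\to0 .
\end{equation}
This allows us to use the droplets of section~\ref{sec:state} again.

\begin{thm}\label{thm:pen}
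Let $\alpha>0$, and consider Problem~\ref{prob:pen} with parameters $(\ve_k,\gamma_k,C_{0,k})$, where $\ve_k\to0$. Assume one of the following:
\begin{itemize}
\item[(a)] $\beta\geq5/2$, $C_{0,k}\to0$, and $\gamma_k>0$ is arbitrary;
\item[(b)] $\beta>2$, and $\gamma_k=\gamma>0$ and $C_{0,k}=C_0\geq0$ are fixed.
\end{itemize}
Then there are a bounded, time-independent target, smooth except at one point at most, and a subsequence of the parameters along which every choice of optimal states fragments. The same holds for pairs which are optimal up to an error tending to zero. In case {\rm(a)} the target satisfies $|\tilde y-m|\leq\Lambda_\alpha$.
\end{thm}

\begin{proof}
Take $\cK_k:=\cS^{\ve_k}$ and $\Pi_k:=\|(C_{0,k}-y)^+\|^2/(2T\gamma_k)$. We verify \eqref{eq:hyp}.

In case (a) let $\Lambda=\Lambda_\alpha$. For a comb $g$ of length $L$, take the pair in $\cS_+$ from Lemma~\ref{lem:array}. Its penalty vanishes for large $k$, so \eqref{eq:rec} and \eqref{eq:Lambda} give \eqref{eq:hyp}.

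In case (b) we use Lemma~\ref{lem:array} with $\eta=1$ and obtain
\[
V(g)\leq\alpha M+\frac{(C_0+1)^2}{2\gamma}-\frac{m\Lambda}{16}.
\]
This implies \eqref{eq:hyp} for large $\Lambda$.

Let $\tilde y:=m+g_*$ with $g_*$ from Lemma~\ref{lem:greedy}, and choose a subsequence which realizes the lower limit in the definition of $V(g_*)$. Along it, optimal and asymptotically optimal pairs satisfy \eqref{eq:minseq}.
\end{proof}

Finally, for $2<\beta\leq2.32$ both Lemma~\ref{lem:sign} and Lemma~\ref{lem:compact} apply. Arbitrarily small violations of $y\geq0$ can then lower the cost by a fixed amount.

\begin{thm}\label{thm:gap}
Let $2<\beta\leq2.32$, $\alpha>0$ and $C_0=0$. There is a time-independent target $\tilde y\in\Con^\infty(\overline\Omega)$ with $|\tilde y-m|\leq\Lambda_\alpha$ such that
\[
\sup_{\gamma>0}\ \limsup_{\ve\to0}\ \inf_{\cS^\ve}J_\gamma+\frac{Tm^2}{128}\ \leq\ \min_{\cW}J\ \leq\ \inf_{\cS_0}J .
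\]
\end{thm}

\begin{proof}
The second inequality holds for every target, by $\cS_+\subset\cW$ and Lemma~\ref{lem:start}(2).

Let $g_n$ be the comb of amplitude $\Lambda_\alpha$ and length $L$ with $n$ equal cells, and let $(y_n,u_n)$ minimize $I(\cdot,\cdot;g_n)$ in $\cW$. Comparison with a fixed pair shows that $\{u_n\}$ is bounded in $U$. By Lemma~\ref{lem:compact}, $\{\bar y_n\}$ is relatively compact in $L^2(\Omega)$. Since $g_n\rightharpoonup0$, we have $(\bar y_n-m,g_n)\to0$. We can therefore fix $n$ with
\[
\min_\cW I(\cdot,\cdot;g_n)\geq-\frac{m^2}{128}.
\]
Put $\tilde y:=m+g_n$. For all $\gamma,\eta>0$, Lemma~\ref{lem:array}, \eqref{eq:Lambda} and \eqref{eq:rec} give
\[
\limsup_{\ve\to0}\ \inf_{\cS^\ve}J_\gamma\leq\frac T2\|g_n\|^2-\frac{Tm^2}{64}+\frac{T\eta^2}{2\gamma}.
\]
Let $\eta\to0$ and use \eqref{eq:JI}.
\end{proof}

\end{document}
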